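# Tenability and Random Frameworks: Sharp Thresholds for Non-uniform Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Andrews, San Mauro and Spoerl introduced three tenability semantics, under which the defense of an argument may depend on the opponent's line of attack. Small examples show that this freedom can matter. We determine how much it matters typically.

Consider $n$ arguments in which each attack between distinct arguments is present independently with probability $p$, where $np\to\infty$ and $p$ is bounded away from $1$. We prove that, with high probability, all three semantics accept exactly the arguments that the grounded extension does not attack. These are all but $o(n)$ of the arguments, whereas only $o(n)$ arguments belong to an admissible set.

For $np\ge\ln n$ we also find the sharp threshold, under each semantics, for the size of a typical conflict-free set that can be maintained. When $np\ge(\ln n)^2$, the threshold for both tenability and strong tenability is one quarter of the size of a largest conflict-free set. When $np\ge n^{\Omega(1)}$, the threshold for static tenability is one half.

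## 1 Introduction

In an abstract argumentation framework (AF), admissibility asks for one consistent position that answers every attacker (Dung 1995). Andrews, San Mauro and Spoerl (2026), henceforth ASS, proposed a different standard. The opponent must also be consistent, and the proponent may choose her defense after hearing him. This yields a one-round notion, *static tenability*, and two notions based on extended disputes, *tenability* and *strong tenability*.

ASS place these semantics between two bounds. In a finite AF, every member of an admissible set is accepted, and no argument attacked by the grounded extension is accepted. They separate the semantics on small examples and prove that the decision problems are $\Pi_2^P$-complete in the static case and PSPACE-complete in the other two. This leaves open where tenability usually lies between its bounds. Non-uniform defense could be a correction needed in a few configurations, or it could change the status of nearly every argument.

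Three lines of earlier work provide points of comparison.

- *Existence of extensions.* Dense random digraphs have kernels, and hence dense random AFs have stable extensions (Fernandez de la Vega 1990; Tomescu 1990). Gao (2017) located a threshold for the existence of extensions in a model with an adjustable rate of mutual attacks.
- *Grounded reasoning.* Cerutti, Thimm and Vallati (2020) found experimentally that grounded reasoning often approximates other classical semantics. On Poisson trees, the game underlying grounded semantics has draws exactly when the mean degree exceeds $e$ (Holroyd and Martin 2021).
- *Games on random graphs.* Strategies for the coloring game protect vertices that are running out of options (Bohman, Frieze and Sudakov 2008; Keusch and Steger 2014). Our strategies use the same general idea.

We know of no earlier result on the typical behavior of tenability. We show that, in random AFs of large mean degree, its upper bound is attained exactly, while its lower bound covers almost nothing. We then determine how large a commitment the proponent can maintain.

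Section 2 explains the mechanism and Section 3 gives the definitions. Section 4 states the main theorems, Section 5 compares tenability with other semantics, and Section 6 discusses limitations. Proofs appear in the supplementary material.

## 2 Motivation

Two benchmarks of ASS suggest opposite predictions.

**Floating assignment.** An argument $a$ has two attackers $b_1,b_2$, which attack each other. The grounded extension is empty, but $a$ is untenable, since the only answer to either attacker conflicts with $a$. In a large AF, the opponent might be able to steer a long dispute into such a situation.

**Disjunctive reinstatement.** Add two arguments $c_1,c_2$ that attack each other, with $c_i$ attacking $b_i$. Now $a$ is strongly tenable, though it lies in no admissible set. Choosing $b_1$ costs the opponent the use of $b_2$. In a large AF, such costs might exhaust him first.

**A race between the players.** Here is a heuristic for deciding between these predictions. Suppose each attack is absent with probability $q$, the proponent starts with $s$ arguments, and each player has added $t$ more. A new argument is compatible with her position with probability $q^{2s+2t}$. To be useful to the opponent, it must be compatible with his position and also unattacked by hers. This has probability $q^{s+3t}$. If a player's supply runs out at probability $q^L$, then the opponent runs out first when
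$$\frac{L-s}{3}<\frac{L-2s}{2},\qquad\text{that is, when } s<\frac L4 .$$

This calculation treats the moves as random, but both players see the whole framework. The opponent can deliberately eliminate every answer to one chosen attack. The proponent can aim at a conflict-free set twice as large as greedy play would find (Grimmett and McDiarmid 1975). The proofs must overcome both kinds of planning.

## 3 Notions of Tenability and the Random Model

All AFs are finite. For a set $X$ of arguments, $X^+$ is the set of arguments attacked by a member of $X$. The set $X$ is *conflict-free* if $X\cap X^+=\emptyset$, and it *defends* $a$ if all attackers of $a$ lie in $X^+$. A conflict-free set is *admissible* if it defends its members. An admissible set is *complete* if it contains everything it defends. Every admissible set lies in a complete one. The *grounded extension* $\mathcal G$ is the least set containing everything it defends.

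### 3.1 Tenability

Write $X\succeq Y$ if $X$ is conflict-free and attacks every member of $Y$ that attacks $X$.

**Definition 3.1** (ASS). A set $A$ is *statically tenable* if, for each conflict-free $B$, some $C\supseteq A$ satisfies $C\succeq B$.

In the *strong tenability game* for a conflict-free set $A$, Pro holds a set $P$, initially $A$, and Opp holds a set $B$, initially empty. They alternate, with Opp moving first.

1. Opp extends $B$ to a conflict-free set with $P\not\succeq B$.
2. Pro extends $P$ so that $P\succeq B$.

A player who cannot move loses. In the *tenability game*, Opp's move must also satisfy $B\succeq P$. The set $A$ is *(strongly) tenable* if Pro has a winning strategy in the corresponding game. An argument $a$ has one of these properties if $\{a\}$ does.

We use two results of ASS. Strong tenability implies tenability, which implies static tenability (their Proposition 4.1). If $A$ is statically tenable in a finite AF, then $A\cup\mathcal G$ is conflict-free (their Theorem 4.3).

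### 3.2 Random frameworks

The AF $\mathcal F(n,p)$ has $n$ arguments. Each ordered pair of distinct arguments is an attack independently with probability $p=p(n)$. Throughout the paper we assume
$$d:=np\to\infty,\qquad p\le p_0\ \text{ for a constant }p_0<1. \tag{$*$}$$
An event holds *with high probability* (whp) if its probability tends to $1$. Put
$$q=1-p,\qquad \ell=\ln d,\qquad L=\frac{\ell}{\ln(1/q)} .$$
Thus $q^L=1/d$, $L\le \ell/p$ and $L=\Theta(\ell/p)$. The largest conflict-free set has size $(1+o(1))L$ whp (Grimmett and McDiarmid 1975; Frieze 1990). This explains the scale, but our proofs do not use it.

To study a typical conflict-free set of a given size, we fix a set $A$ and condition on its being conflict-free. We denote the resulting model by $\mathcal F(n,p\mid A)$.

## 4 Mathematical Analysis

Our first theorem is a converse, for random frameworks, to the compatibility of tenability with the grounded extension.

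**Theorem 4.1.** *Assume $(*)$. With high probability, the following are equivalent for every argument $a$ of $\mathcal F(n,p)$:*

1. *$a$ is strongly tenable;*
2. *$a$ is tenable;*
3. *$a$ is statically tenable;*
4. *$a\notin\mathcal G^+$.*

*Moreover, $|\mathcal G^+|=o(n)$ whp.*

The equivalence has no exceptional arguments, and $d$ may grow arbitrarily slowly. Uniform defense behaves in the opposite way.

**Theorem 4.2.** *Assume $(*)$. A given argument of $\mathcal F(n,p)$ belongs to an admissible set with probability $O(1/\sqrt{\ln d})$.*

Thus, whp, all but $o(n)$ arguments have the status that $a$ has in disjunctive reinstatement: they are strongly tenable but lie in no admissible set. We can also locate the point at which every argument becomes tenable.

**Corollary 4.3.** *If $np=\ln n+c$ for a constant $c$, then the probability that every argument is strongly tenable tends to $e^{-e^{-c}}$. The same holds for tenability and static tenability.*

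### 4.1 Tenability of large positions

Larger commitments distinguish one-round defense from defense in an extended dispute.

**Theorem 4.4.** *Assume $(*)$ and $d\ge\ln n$, and put*
$$\theta=\frac12\left(1-\frac{\ln\ln n}{\ln d}\right).$$
*Fix $\delta\in(0,1)$ and let $|A|=\alpha L$, where $\alpha=\alpha(n)\le1-\delta$. The following hold whp in $\mathcal F(n,p\mid A)$.*

1. *$A$ is statically tenable if $\alpha\le\theta-\delta$, and is not statically tenable if $\alpha\ge\theta+\delta$.*
2. *$A$ is strongly tenable if $\alpha\le\min(\theta,\frac14)-\delta$, and is not tenable if $\alpha\ge\min(\theta,\frac14)+\delta$.*

The thresholds for $\alpha$ are therefore as follows, up to $o(1)$.

| Mean degree $d$ | Static tenability | Tenability and strong tenability |
|---|---|---|
| $(\ln n)^c$, $1\le c\le2$ | $\frac12(1-\frac1c)$ | $\frac12(1-\frac1c)$ |
| $(\ln n)^c$, $c\ge2$ | $\frac12(1-\frac1c)$ | $\frac14$ |
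| $n^{\Omega(1)}$ | $\frac12$ | $\frac14$ |

There are two ways for a position to fail. Above $\theta$, some single attacker has no consistent answer. Between $\frac14$ and $\theta$, every consistent challenge has an answer, but an adaptive opponent wins even when he must defend all his own claims.

## 5 Comparison to other semantics

ASS place their semantics between cogency and the weakly complete semantics of Dondio and Longo (2021). An argument is *credulously accepted* under a semantics if it lies in one of its extensions.

**Corollary 5.1.** *Assume $(*)$. With high probability, strong tenability, tenability, static tenability and weakly complete semantics credulously accept the same $n-o(n)$ arguments of $\mathcal F(n,p)$. Cogency credulously accepts only $o(n)$ arguments.*

Within this chain, the whole typical difference occurs at the step from cogency to strong tenability, which is where uniformity is dropped.

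There is also a computational consequence. The grounded extension can be computed in polynomial time. Under $(*)$, the test $a\notin\mathcal G^+$ therefore decides all three tenability problems correctly for all single arguments whp, despite their worst-case hardness.

## 6 Discussion

These results support the view that non-uniform defense is a substantial departure from admissibility. They also show that tenability of a single argument can be very permissive. In our model, it only records that the grounded extension does not refute the argument. The size of a maintainable commitment is more informative, since it can distinguish one-round challenges from extended disputes. The opponent's duty to defend himself does not change this size to first order.

### Conclusions and future work

Our model has independent attacks, no self-attacks and growing mean degree. We make no claim about frameworks extracted from actual debates. Small constant degrees remain open, as does the width of the transition at $L/4$. It would also be useful to locate weak admissibility in this picture.

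## References

Aharoni, R.; Berger, E.; Chudnovsky, M.; Havet, F.; and Jiang, Z. 2020. Cooperative colorings of trees and of bipartite graphs. *Electron. J. Combin.* 27(1).

Andrews, U.; San Mauro, L.; and Spoerl, J. 2026. Tenability and weak semantics: Modeling non-uniform defense – extended version. arXiv:2605.02024.

Bohman, T.; Frieze, A.; and Sudakov, B. 2008. The game chromatic number of random graphs. *Random Struct. Algorithms* 32.

Bradshaw, P., and Masařík, T. 2021. Single-conflict colorings of degenerate graphs. arXiv:2112.06333.

Cerutti, F.; Thimm, M.; and Vallati, M. 2020. An experimental analysis on the similarity of argumentation semantics. *Argument & Computation* 11.

Dondio, P., and Longo, L. 2021. Weakly complete semantics based on undecidedness blocking. arXiv preprint.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artif. Intell.* 77.

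Erdős, P., and Lovász, L. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.

Feldman, P.; Friedman, J.; and Pippenger, N. 1988. Wide-sense nonblocking networks. *SIAM J. Discrete Math.* 1.

Fernandez de la Vega, W. 1990. Kernels in random graphs. *Discrete Math.* 82.

Frieze, A. 1990. On the independence number of random graphs. *Discrete Math.* 81.

Gao, Y. 2017. A random model for argumentation framework: Phase transitions, empirical hardness, and heuristics. In *Proc. IJCAI*, 503–509.

Grimmett, G., and McDiarmid, C. 1975. On colouring random graphs. *Math. Proc. Cambridge Philos. Soc.* 77.

Haussler, D., and Welzl, E. 1987. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2.

Holroyd, A. E., and Martin, J. B. 2021. Galton–Watson games. *Random Struct. Algorithms* 59.

Keusch, R., and Steger, A. 2014. The game chromatic number of dense random graphs. *Electron. J. Combin.* 21(4).

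Tomescu, I. 1990. Almost all digraphs have a kernel. *Discrete Math.* 84.

## 7 Supplementary Material

### 7.1 Omitted Proofs in Section 4

We work in $\mathcal F(n,p\mid A)$ with $|A|\le L$. Taking $A=\emptyset$ gives $\mathcal F(n,p)$. Fix $0<\varepsilon\le1/20$. Implicit constants may depend on $\varepsilon$ and $p_0$, and $n$ is always sufficiently large. Put
$$m=\lfloor d^{-\varepsilon}/p\rfloor,\qquad 
(k,K)=\begin{cases}(\lceil\ell^4\rceil,\lceil\ell^6\rceil)&\text{if }m\ge1,\\ (0,1)&\text{if }m=0.\end{cases}$$
In both cases,
$$(m+1)p>d^{-\varepsilon},\qquad (m+1)(K+1)=o(L),\qquad mK=o(1/p),\qquad q^{K}=\Omega(1). \tag{1}$$

Two arguments are *neighbors* if one attacks the other. Distances, cycles and connectivity refer to this undirected graph. The set $N[X]$ consists of $X$ and all neighbors of its members, and $X$ *covers* every subset of $N[X]$. Define
$$D_X(b)=\{c:\ c\text{ attacks }b\text{ and }c\notin N[X\setminus\{b\}]\}.$$
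These are the answers to $b$ that $X$ leaves available. This set shrinks as $X$ grows.

An argument is *heavy* if it has more than $d^2$ neighbors, and $H$ is the set of heavy arguments. A set is *small* if it has at most $\ell^4/p$ elements. Small sets have size $o(n)$, and there are $\exp(O(\ell^5/p))$ of them. We repeatedly use the bound $\Pr(\mathrm{Bin}(N,\pi)\ge j)\le(eN\pi/j)^j$.

#### 7.1.1 Properties of the random framework

**Lemma 7.1.** *With high probability, the following hold for all the sets indicated.*

- **(R1)** *If $2|X|+|Y|\le(1-2\varepsilon)L$, then $D_X(b)\setminus Y^+\ne\emptyset$ for all but at most $m$ arguments $b\in X$.*
- **(R2)** *If $|X|\le(\frac12-\varepsilon)L$, and $V$ is small and disjoint from $X$ with $|V|\ge10/p$, then some $c\notin N[X]$ attacks at least $p|V|/2$ members of $V$.*
- **(R3)** *If $P\supseteq A$ and $B$ are disjoint, $|P|,|B|\le L$ and $|P|+2|B|\ge L$, then the complement of $P\cup P^+\cup N[B]$ is small.*
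- **(R4)** *Every conflict-free set has at most $2L$ elements outside $A$.*
- **(R5)** *Every set $U$ with $|U|\le1/p$ spans at most $\ell|U|$ attacks.*
- **(R6)** *$|H|\le m$, and $H=\emptyset$ if $d\ge\ln n$.*

*Proof.* For (R1), fix $X,Y$ and $S\subseteq X$ with $|S|=m+1$. Call $w\notin A\cup X\cup Y$ a witness if $w\notin Y^+$, it attacks a member of $S$, and it has no other neighbor in $X$. Each of at least $n/2$ candidates is independently a witness with probability at least
$$(m+1)p\,q^{2|X|+|Y|}\ge d^{-1+\varepsilon}.$$
So there is no witness with probability at most $\exp(-d^\varepsilon/(2p))$. A union bound over the $\exp(O(\ell^5/p))$ choices of $X,Y,S$ proves (R1).

The same argument proves (R2). By Chebyshev's inequality, each candidate succeeds with probability at least $\frac35q^{2|X|}\ge d^{-1+\varepsilon}$.

In (R3), each argument outside $P\cup B$ lies in the complement independently with probability $q^{|P|+2|B|}\le1/d$. The complement thus fails to be small with probability at most $\exp(-\ell^4/p)$. There are only $\exp(O(\ell^2/p))$ pairs $P,B$.

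For (R4), let $s=\lceil2L\rceil$. The expected number of conflict-free $s$-sets disjoint from $A$ is at most $(enq^{s-1}/s)^s=O(1/d)$.

The probability that (R5) fails is at most
$$\sum_{1\le s\le1/p}\Big(\frac{en}s\Big)^s\Big(\frac{esp}{\ell}\Big)^{\ell s}\le\sum_{s\ge1}\big(ed(e/\ell)^\ell\big)^s=o(1).$$

Finally, an argument is heavy with probability at most $(2e/d)^{d^2}\le e^{-2d}$. Markov's inequality gives both parts of (R6). ∎

From now on we assume (R1)–(R6) whenever we argue about a fixed framework.

#### 7.1.2 Keeping answers available

We construct a procedure that extends a conflict-free set while keeping answers available. Maintaining such an invariant against adaptive requests is in the spirit of Feldman, Friedman and Pippenger (1988). Both players will use the procedure.

**Definition 7.2.** An *$X$-reserve* for $b$ is a set $R\subseteq D_X(b)$ with $|R|\le K$ that is not covered by any set of at most $k$ arguments different from $b$. We call $b$ *$X$-secure* if it has an $X$-reserve.

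Reserves are nonempty. An insecure argument stays insecure when $X$ grows.

**Lemma 7.3.** *Let $H\subseteq X$.*

*(a) If $b\notin H$ is $X$-insecure, then $D_X(b)$ is covered by a set $Y_b$ with $b\notin Y_b$ and $|Y_b|\le K$.*

*(b) If $|X|\le(\frac12-2\varepsilon)L$, then at most $m$ arguments outside $H$ are $X$-insecure.*

*Proof.* (a) If $m=0$, insecurity means that $D_X(b)=\emptyset$. For $m\ge1$ we use the sampling argument familiar from $\varepsilon$-nets (Haussler and Welzl 1987).

Neither $b$ nor any member of $D_X(b)$ is heavy, so $|N[D_X(b)]|\le d^2(d^2+1)$. Hence $N[D_X(b)]\setminus\{b\}$ has $e^{O(\ell^5)}<2^K$ subsets of size at most $k$. Let $D\subseteq D_X(b)$ be nonempty. If each of these subsets covered at most half of $D$, then $K$ independent uniform samples from $D$ would form a reserve with positive probability. So one of them covers more than half of $D$. Repeating this $O(\ell)$ times covers $D_X(b)$ with $O(k\ell)\le K$ arguments.

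(b) Otherwise, take $m+1$ such arguments $b$ and add them and their sets $Y_b$ to $X$. By (1), the resulting set $X'$ has size at most $(\frac12-\varepsilon)L$. But $D_{X'}(b)=\emptyset$ for all $m+1$ arguments, contrary to (R1). ∎

The next lemma answers several endangered arguments at once. It adapts the random selection method of Aharoni et al. (2020) and Bradshaw and Masařík (2021). We use the Local Lemma (Erdős and Lovász 1975) in the following form. Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but $\Delta$ of the others. If $e\pi(\Delta+1)\le1$, then with positive probability none occurs.

**Lemma 7.4.** *Let $H\subseteq X$. Let $S$ consist of at most $m$ arguments outside $H$, each with an $X$-reserve $R_b$, and let $c\notin S$. Then there is a conflict-free set*
$$T\subseteq U:=\Big(\bigcup_{b\in S}R_b\Big)\setminus N[\{c\}]$$
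*with $|T|\le|S|$ and $S\subseteq T\cup T^+$.*

*Proof.* We may assume $S\ne\emptyset$, so $m\ge1$. Since $|U|\le mK\le1/p$, (R5) lets us order $U$ so that each member has at most $2\ell$ earlier neighbors. Put $g=\lceil2\ell\rceil+1$. For $b\in S$ and $v\in R_b\cap U$, let $E_b(v)$ consist of $v$ and its earlier neighbors other than $b$. Then $|E_b(v)|\le g$.

For each $b\in S$, successively choose $v_1,\dots,v_{\lfloor k/g\rfloor}\in R_b$ with
$$v_j\notin N\big[\{c\}\cup E_b(v_1)\cup\dots\cup E_b(v_{j-1})\big].$$
This is possible because the bracketed set omits $b$ and has at most $k$ elements. The $v_j$ lie in $U$, and the sets $E_b(v_j)$ are pairwise disjoint.

Mark each member of $U$ independently with probability $1/g$. Say that $b$ *fails* if there is no $j$ for which $v_j$ is the unique marked member of $E_b(v_j)$. This has probability at most
$$\big(1-1/(eg)\big)^{\lfloor k/g\rfloor}=e^{-\Omega(\ell^2)}.$$
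Two failure events can involve a common mark only if their arguments are joined by a path of length at most four in $S\cup U$. This set contains no heavy argument, so we may take $\Delta=(d^2+1)^4=e^{O(\ell)}$. By the Local Lemma, some marking has no failure.

Go through the marked arguments in order, keeping each one that has no previously kept neighbor. The kept set is conflict-free. For each $b$, consider a $v_j$ showing that $b$ does not fail. Its only possible marked earlier neighbor is $b$, so either $v_j$ or $b$ is kept. Let $T$ contain one such kept argument for each $b$. ∎

**Definition 7.5.** A *base* is a pair $(P_0,Z)$ such that $P_0\cup H\subseteq Z$, $P_0\succeq Z$, and every argument outside $Z$ is $Z$-secure.

Starting from a base, we maintain a set $P$, initially $P_0$. A *request* is an argument $c\notin N[P\cup Z]$, chosen with full knowledge of the current state. To *serve* it is to add $c$, and possibly other arguments, to $P$.

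**Lemma 7.6.** *Given a base, requests can be served as long as their number $t$ satisfies*
$$|Z|+t\le(\tfrac12-3\varepsilon)L, \tag{2}$$
*in such a way that the following always hold.*

*(a) $P\succeq Z$ and $|P_0|+t\le|P|\le|P_0|+t+m$.*

*(b) Every $b\notin Z\cup P\cup P^+$ has an attacker that can be requested.*

*(c) For any small set $V$, we can achieve $V\subseteq Z\cup P\cup P^+$ with $O((\ln\ell)/p)=o(L)$ further requests, provided (2) allows them.*

We call the operation in (c) *sweeping* $V$.

*Proof.* We keep auxiliary sets $X\supseteq P\cup Z$ and $S\subseteq(P\cup P^+)\setminus Z$, initially $X=Z$ and $S=\emptyset$, with these invariants:

- every argument outside $Z\cup P\cup P^+$ is $X$-secure;
- every member of $S$ is $X$-insecure, and $|S|\le m$;
- $|X|\le|Z|+t+K|S|$ and $|P|\le|P_0|+t+|S|$.

Suppose $c$ is requested. First fix an $X$-reserve $R_b$ for each $b\notin Z\cup P\cup P^+\cup\{c\}$. Set $X'=X\cup\{c\}$ and $S'=\emptyset$. While one of these arguments $b$ is $X'$-insecure and outside $S'$, add $b$ to $S'$ and add $R_b$ to $X'$.

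The sets $S$ and $S'$ are disjoint, and all their members are $X'$-insecure. If $|S\cup S'|$ reached $m+1$, then at that moment $|X'|\le(\frac12-2\varepsilon)L$ by (1) and (2), contradicting Lemma 7.3(b). So the loop ends with $|S\cup S'|\le m$.

Apply Lemma 7.4 to $X$, $S'$ and $c$, obtaining $T$. Replace $P,X,S$ by $P\cup\{c\}\cup T$, $X'$ and $S\cup S'$. Both $c$ and $T$ avoid the old set $N[P\cup Z]$, and $T$ avoids $N[\{c\}]$. Hence the new $P$ is conflict-free and still satisfies $P\succeq Z$. Since $S'\subseteq T\cup T^+$, the invariants are restored. They imply (a) and (b).

For (c), let $V'=V\setminus(Z\cup P\cup P^+)$. While $|V'|\ge10/p$, (R2) applied to $P\cup Z$ and $V'$ gives a request that multiplies $|V'|$ by at most $1-p/2$. After $O((\ln\ell)/p)$ requests we have $|V'|<10/p$. Now use (b) at most once for each remaining member. ∎

#### 7.1.3 The proponent's strategy

**Proposition 7.7.** *Let $(P_0,Z)$ be a base with $A\subseteq P_0$, $|P_0|\le(\frac14-5\varepsilon)L$ and $|Z\setminus P_0|\le2m$. Then every subset of $P_0$ is strongly tenable.*

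*Proof.* Pro maintains $P$ by Lemma 7.6 and plays $P$ at the end of each turn. During her turn, while some member $b$ of Opp's position attacks $P$ and lies outside $P^+$, she requests an attacker of $b$. Such a $b$ is outside $P\cup Z$ because $P\succeq Z$, so Lemma 7.6(b) applies.

She continues until Opp cannot move or she has made $t^*=\lceil(L-|P_0|)/3\rceil$ requests in total. We have
$$|Z|+t^*\le\frac{L+2|P_0|}3+o(L)\le\Big(\frac12-\frac{10}3\varepsilon+o(1)\Big)L,$$
so (2) allows these requests and one sweep.

Suppose she reaches $t^*$ requests. Let $B_0$ be the set of the $t^*$ distinct arguments of Opp that they answered. Then $B_0\subseteq P^+$, so $B_0$ is disjoint from $P$. Also $|P|+2|B_0|\ge|P_0|+3t^*\ge L$. By (R3), the complement $V$ of $P\cup P^+\cup N[B_0]$ is small. Pro sweeps $V$ in the same turn.

Now let $B\supseteq B_0$ be any conflict-free set. Members of $B\setminus B_0$ lie outside $N[B_0]$, so after the sweep $B\subseteq Z\cup P\cup P^+$. Since $P\succeq Z$, we get $P\succeq B$. Thus Pro's current move is legal and Opp has no further move. ∎

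#### 7.1.4 Tenability and the grounded extension

In this subsection $A=\emptyset$ and $\varepsilon=1/25$. We need a base for every $a\notin\mathcal G^+$. We first exclude the configurations that could obstruct its construction.

A *knot* is a connected set $U$ that contains a cycle, has size at most $1/p$, and satisfies one of the following:

- at least $|U|/\sqrt d$ of its members are heavy;
- at least $|U|/\sqrt d$ of its members $b$ have $D_U(b)=\emptyset$.

**Lemma 7.8.** *With high probability there is no knot.*

*Proof.* A knot of size $s$ has a connected spanning subgraph with $s$ edges. By Cayley's formula, the expected number of such subgraphs is at most $\binom ns s^s(2p)^s\le(2ed)^s$. Fix one, on a set $U$, and condition on its edges being present. There are at most $2^s$ choices of $S\subseteq U$ of size $j=\lceil s/\sqrt d\rceil$.

If all members of $S$ are heavy, then at least $d^2j/2-s\ge d^2j/4$ other edges meet $S$. The number of these edges is dominated by $\mathrm{Bin}(2nj,p)$, so this has probability at most $e^{-dj}$.

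If $D_U(b)=\emptyset$ for all $b\in S$, then no $w\notin U$ attacks a member of $S$ while having no other neighbor in $U$. Since $q^{2s}=\Omega(1)$, this has probability at most $(1-jpq^{2s})^{n-s}=e^{-\Omega(dj)}$.

The expected number of knots is therefore at most $\sum_{s\ge3}(4ed)^se^{-\Omega(s\sqrt d)}=o(1)$. ∎

**Lemma 7.9.** *If there is no knot, then each $a\notin\mathcal G^+$ has a base $(P_0,Z)$ with $a\in P_0$, $|P_0|\le2m+1$ and $|Z\setminus P_0|\le2m$.*

*Proof.* Start with $P_0=\{a\}$ and $S=H$, and always write $Z=P_0\cup S$. Apply the following rules until neither applies or $P_0$ acquires a conflict.

1. If some $b\notin Z$ is $Z$-insecure, add it to $S$.
2. If some $b\in S\setminus P_0^+$ attacks $P_0$, add to $P_0$ an attacker $c\notin\mathcal G^+$ of $b$. Call $b$ *treated*.

Rule 2 can always be carried out. Indeed, $P_0$ avoids $\mathcal G^+$, so $b\notin\mathcal G$, and thus $\mathcal G$ does not defend $b$.

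Each argument is treated at most once, so $|P_0|\le|S|+1$. If $|S\setminus H|$ reached $m+1$, we would have $|Z|=O(m+1)=o(L)$, contradicting Lemma 7.3(b). Hence $|S|\le2m$. If no conflict arises, we obtain the required base.

Suppose that treating $b$ by adding $c$ creates a conflict. Before this step, $P_0$ and the treated arguments form a connected set that omits $b$. The argument $b$ has a neighbor in the old $P_0$. Its neighbor $c$ is outside the old $P_0$ but has a neighbor there. So after the step, $P_0$ and the treated arguments form a connected set containing a cycle.

Join two members of $Z$ when their distance is at most two. Let $Z'$ be the resulting component of $a$, and put $S'=S\cap Z'$. Then $Z'$ contains $P_0$ and all treated arguments, so $|Z'|\le2|S'|+1\le3|S'|$.

For $x\in S'\setminus H$ we have $D_{Z'}(x)=D_Z(x)$, since only arguments within distance two of $x$ affect this set. By Lemma 7.3(a), it is covered by a set $Y_x\not\ni x$ of at most $K$ arguments. We may take these arguments within distance two of $x$. Add all the sets $Y_x$ to $Z'$, along with enough midpoints of paths to make the set connected. This gives a set $U$ with
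$$|U|\le2|Z'|+2K|S'|\le(2K+6)|S'|\le1/p.$$
Each $x\in S'$ is heavy or has $D_U(x)=\emptyset$. Since $|S'|/2\ge|U|/(4K+12)\ge|U|/\sqrt d$, the set $U$ is a knot, a contradiction. ∎

**Proof of Theorem 4.1.** The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ follow from the results of ASS quoted in Section 3.1. Lemmas 7.8 and 7.9 and Proposition 7.7 give $4\Rightarrow1$ for all arguments simultaneously.

To bound $\mathcal G^+$, apply rule 1 alone, starting from $Z=H$. As above, we obtain a set $Z$ of size at most $2m$ outside which every argument is $Z$-secure. Each argument outside $Z$ therefore has an attacker outside $Z^+$. So $Z$ contains everything it defends, and $\mathcal G\subseteq Z$.

For a fixed set $X$ of size at most $2m$, the variable $|X^+|$ is dominated by $\mathrm{Bin}(n,2d^{-\varepsilon})$. It exceeds $nd^{-\varepsilon/2}$ with probability at most $\exp(-nd^{-\varepsilon/2})$. There are $\exp(O(n\ell^5/d))$ such sets, so $|\mathcal G^+|\le nd^{-\varepsilon/2}$ whp. ∎

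**Proof of Corollary 4.3.** The number of unattacked arguments is $\mathrm{Bin}(n,q^{n-1})$, with mean tending to $e^{-c}$. So it is zero with probability tending to $e^{-e^{-c}}$, and in that case $\mathcal G=\emptyset$. Since $nq^{2n-2}\to0$, whp no argument is isolated, and then any unattacked argument makes $\mathcal G^+$ nonempty. Apply Theorem 4.1. ∎

#### 7.1.5 Uniform defense is rare

**Proof of Theorem 4.2.** Suppose $a$ lies in an admissible set. Start with $E=\{a\}$. While $E$ has an unanswered attacker $b$, add an attacker of $b$ from that admissible set. We end with an admissible set $E$, say of size $i$. It carries a tree rooted at $a$, in which each child attacks an attacker of its parent. These $i-1$ intermediate attackers are distinct and lie outside $E$.

Let $i_0$ be the least integer with $q^{i_0}\le\ell^3/d$, so that $i_0=(1-o(1))L$. An argument outside a fixed $i$-set is an unanswered attacker of it with probability $q^i(1-q^i)$. We consider three ranges of $i$.

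*The range $i\le1/p$.* The expected number of trees as above, with their intermediate attackers, is at most
$$\binom{n-1}{i-1}i^{i-2}(np^2)^{i-1}\le e^id^{2i-2}.$$
Here $q^i(1-q^i)=\Omega(ip)$. So the remaining arguments include no unanswered attacker with probability $e^{-\Omega(di)}$, independently of the specified attacks. This range contributes $e^{-\Omega(d)}$ in total.

*The range $1/p<i<i_0$.* The expected number of admissible $i$-sets is at most
$$(ed)^i\exp(-\Omega(nq^i))\le\exp\big(O(\ell^2/p)-\Omega(\ell^3/p)\big).$$
Summing over at most $\ell/p$ values of $i$ gives $O(1/d)$.

*The range $i\ge i_0$.* Now $a$ lies in a complete extension of size at least $i_0$. By the proof of (R4), sizes above $2L$ contribute $O(1/d)$. We count complete extensions $E\ni a$ of size $i\in[i_0,2L]$ for which the complement $U$ of $E\cup E^+$ has size $u$.

There are no attacks inside $E$ or between $E$ and $U$. Each member of $U$ has an attacker in $U$, since otherwise $E$ would defend it. All other arguments are attacked by $E$. Writing $N_i\sim\mathrm{Bin}(n-1,q^i)$, the expected number of such extensions is at most
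$$\Pr(N_i=i-1+u)\cdot\binom{i-1+u}{u}q^{iu}(1-q^u)^u, \tag{3}$$
where the expression after the dot is $1$ when $u=0$.

For $u\ge1$, we have $1-q^u\le\min(1,pu)$. So that expression is at most $(e(ip+1)q^i)^u\le\rho^u$, where $\rho=O(\ell^4/d)$. The variables $N_i$ can be coupled to be nonincreasing in $i$. For fixed $u$, the events $N_i=i-1+u$ are then disjoint. Hence the terms with $u\ge1$ sum to $O(\rho)$.

For $u=0$, put $y_i=\ln\big((n-1)q^i/(i-1)\big)$. Stirling's formula gives
$$\Pr(N_i=i-1)\le(i-1)^{-1/2}\exp\big(-(i-1)(e^{y_i}-1-y_i)\big).$$
We have $e^y-1-y\ge\frac13\min(y^2,|y|)$, $y_i-y_{i+1}\ge p$ and $i=\Theta(L)$. These terms therefore sum to
$$O\Big(L^{-1/2}\Big(1+\frac1{p\sqrt L}\Big)\Big)=O(\ell^{-1/2}).$$
Adding the three ranges proves the theorem. ∎

#### 7.1.6 Large positions

From now on $|A|=\alpha L$, $d\ge\ln n$ and $\varepsilon=\delta/20$, with $\alpha,\delta,\theta$ as in Theorem 4.4. Note that $d^{1-2\theta}=\ln n$ and that $H=\emptyset$.

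**Lemma 7.10.** *Let $X=A$ or $X=\emptyset$. If $dq^{2|X|}\ge d^\varepsilon\ln n$, then $(X,X)$ is a base whp.*

*Proof.* If some $b\notin X$ is $X$-insecure, Lemma 7.3(a) gives a set $Y\not\ni b$ with $|Y|\le K$ and $D_X(b)\subseteq N[Y]$. For fixed $b$ and $Y$, each argument outside $A\cup Y\cup\{b\}$ lies in $D_X(b)\setminus N[Y]$ independently with probability at least $pq^{2|X|+2K}$. By (1), the probability that such $b$ and $Y$ exist is at most
$$(n+1)^{K+1}\exp(-\Omega(d^\varepsilon\ln n))=o(1).\qquad∎$$

We next construct Opp's strategy. Until the end of Proposition 7.12, assume $\frac14+\delta\le\alpha\le1-\delta$, so that $\delta\le\frac38$. Put
$$\beta=\max(1-2\alpha,0),\qquad r=\lceil\varepsilon L\rceil,\qquad\omega=\lfloor\sqrt\ell\rfloor.$$
Then $\beta\le\frac12$ and
$$\alpha+\tfrac32\beta\le1-\delta. \tag{4}$$

Call a set $I$ *thin* if it avoids $N[A]$ and each of its members has at most $\omega$ neighbors in $I$. Any position of Pro consists of $A$ and a thin set. The next lemma shows that her large continuations of a given commitment are almost contained in one set of size $O(L)$.

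**Lemma 7.11.** *With high probability, both of the following hold.*

*(a) Every thin set has at most $\beta L+r$ elements.*

*(b) Every set $Q$ disjoint from $A$ with $|Q|\le L$ has a superset $V$ of size $O(L)$, called its envelope, such that each thin $I\supseteq Q$ with $|I\setminus V|\ge r$ satisfies $|I|\le\beta L+r-|Q|$.*

*Proof.* Fix $Q\subseteq V$ disjoint from $A$, with $|Q|\le L$ and $|V|=O(L)$. A *violator* is a thin set $I\supseteq Q$ with
$$x:=|I\setminus V|\ge r\qquad\text{and}\qquad\beta L+r-|Q|<s:=|I|\le2L.$$
Subsets of thin sets are thin, so if $V$ is not an envelope then a violator exists. We bound the expected number of violators, conditional on all attacks inside $A\cup V$.

There are at most $2^{|V|}$ choices of $I\cap V$ and at most $(en/x)^x\le d^x$ choices of $I\setminus V$. The latter set avoids $N[A]$ with probability $d^{-2\alpha x}$.

There are $h=x(2s-x-1)$ ordered pairs of distinct members of $I$ that meet $I\setminus V$. At most $2\omega x$ of them can be attacks. Since $hp/q=O(\ell x)$, this has probability at most
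$$q^h\sum_{j\le2\omega x}\frac{(hp/q)^j}{j!}\le q^h\,\ell^{2\omega x}e^{hp/(q\ell)}=q^he^{o(\ell x)}.$$
As $s-x\ge|Q|$, we have $h\ge x(\beta L+r-1)$. The conditional expectation is therefore at most
$$2^{|V|}\sum_{x\ge r}d^{\,x(1-2\alpha-\beta-\varepsilon+o(1))}\le d^{-\varepsilon^2L/2}. \tag{5}$$
Taking $Q=V=\emptyset$ proves (a).

For (b), start from $V=Q$ and repeatedly add a violator to $V$. There are at most $d^L$ choices of $Q$. Whether a given set is a violator depends only on attacks inside $A$ together with the enlarged $V$, so (5) can be applied successively. The expected number of sequences of $J=\lceil4/\varepsilon^2\rceil$ steps, over all $Q$, is thus at most $d^Ld^{-2L}=o(1)$. So whp the process always stops within $J$ steps, at an envelope of size at most $(2J+1)L$. ∎

**Proposition 7.12.** *If $d\ge(\ln n)^2$ and $\frac14+\delta\le\alpha\le1-\delta$, then whp Opp wins the tenability game for $A$.*

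*Proof.* By Lemma 7.10, $(\emptyset,\emptyset)$ is a base whp. Opp uses Lemma 7.6 with this base to maintain his position $B$. We write $P$ for Pro's current position, and assume the conclusions of Lemma 7.11.

*Phases.* Opp divides his turns into phases $i=0,1,\dots$. At the start of phase $i$ we will have $|P\setminus A|\ge ir$. He chooses $Q_i\subseteq P\setminus A$ of size $ir$ and an envelope $V_i$ for it. The phase ends once Pro has added, during it, at least $r$ arguments outside $V_i$. The next phase begins with his next turn.

Throughout phase $i$,
$$\text{every thin superset of }P\setminus A\text{ has at most }\beta L+(2-i)r\text{ elements.} \tag{6}$$
For $i=0$ this follows from Lemma 7.11(a). For $i\ge1$ it follows from the envelope property of $V_{i-1}$. Applying (6) to $P\setminus A$ itself gives
$$ir\le\beta L/2+r. \tag{7}$$
In particular, $|Q_i|\le L$, as required, and there are $O(1)$ phases.

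*The strategy.* At each turn of phase $i$, let $M$ consist of the members of $V_i\setminus N[P]$ that have at most $\omega$ neighbors in that set. Put $Y=P\cup M$. Opp performs three steps.

1. If this is the first turn of the phase, he sweeps $V_i\cup P$.
2. Let $C=P\setminus(B\cup B^+)$. If some $b\notin N[B]\cup Y^+$ attacks $C$, he requests it. Otherwise he requests some $b\notin N[B]\cup Y^+$ that attacks $A$.
3. For each member of $C$ still outside $B\cup B^+$, he requests an attacker.

Afterwards $P\subseteq B\cup B^+$, so $B\succeq P$. The argument $b$ attacks $P$ and is not attacked by it, so $P\not\succeq B$. The move is therefore legal, provided the steps can be carried out.

*Feasibility.* Suppose that so far
$$|B|\le(i+2)r. \tag{8}$$
By (7), $|B|\le L/4+3r$. Hence (2) allows the next request, and $|A\setminus B|\ge m+1$. Since $Y\setminus A$ is thin, (6) gives $|Y|\le(\alpha+\beta)L+(2-i)r$. With (4) and (7), this yields
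$$2|B|+|Y|+2r\le(\alpha+\tfrac32\beta)L+9r\le(1-2\varepsilon)L. \tag{9}$$
This bound holds even if $B$ and $Y$ are taken from different turns of the phase.

Choose $S\subseteq A\setminus B$ of size $m+1$, and apply (R1) to $B\cup S$ and $Y$. It gives an attacker of $A$ outside $N[B]\cup Y^+$, so step 2 is possible. Steps 1 and 3 are possible by Lemma 7.6.

*Counting requests.* We show that, as long as (8) holds, each phase uses at most $r+o(L)$ requests. Its first turn uses $o(L)$.

Consider a later turn, and let $j$ be the number of arguments outside $V_i$ that Pro has just added. Both $V_i$ and her previous position lie in $B\cup B^+$, so $|C|\le j$. Call the turn *wasteful* if $C\ne\emptyset$ but step 2 finds no attacker of $C$. The turn uses at most $\max(j,1)$ requests, plus one if it is wasteful. The values of $j$ at these turns sum to less than $r$. So it suffices to show that only $o(L)$ turns have $j=0$ or are wasteful.

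Suppose $j=0$. Pro has just added an attacker $c$ of the argument $b$ from Opp's preceding turn. At that turn, $c$ lay in $V_i\setminus N[P]$. It lay outside $M$, because $b\notin Y^+$. So adding $c$ removed more than $\omega$ arguments from $V_i\setminus N[P]$. This happens at most $|V_i|/\omega=o(L)$ times.

To count wasteful turns, observe that an argument enters $Y$ at most once during the phase. A member of $M$ stays in $M$ until it enters $N[P]$, after which it is either permanently in $P$ or permanently outside $Y$. Only $O(L)$ arguments enter $Y$ in all. We can therefore divide the phase into $O(1)$ blocks of consecutive turns such that, in each block, the union $\widehat Y$ of the sets $Y$ has at most $r$ more elements than the first of them.

Suppose a block has $m+1$ wasteful turns. Choose a member of $C$ at each. These arguments are distinct, since each lies in $B\cup B^+$ after its turn. Let $X$ consist of them and of Opp's position just before step 2 of the last of these turns. By (9), property (R1) applies to $X$ and $\widehat Y$. So some chosen argument $c$ has an attacker $w\in D_X(c)\setminus\widehat Y^+$. When $c$ was chosen we had $B\subseteq X\setminus\{c\}$, so $w$ was available in step 2. This contradicts wastefulness. Thus the phase has $O(m)=o(L)$ wasteful turns.

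Since there are $O(1)$ phases, Lemma 7.6(a) gives $|B|\le(i+1)r+o(L)$ up to and including any first violation of (8). So no violation occurs, and Opp always has a legal move. Pro must add an argument at each of her turns, so she eventually loses. ∎

**Proof of Theorem 4.4.** Suppose $\alpha\le\theta-\delta$. Then $dq^{2|A|}\ge d^{2\delta}\ln n$, so $(A,A)$ is a base whp by Lemma 7.10. Every conflict-free set $B$ is small by (R4), and (2) allows a sweep. Sweeping $B$ produces a set $P\supseteq A$ with $P\succeq B$. Hence $A$ is statically tenable. If also $\alpha\le\frac14-\delta$, then $A$ is strongly tenable by Proposition 7.7.

Suppose $\alpha\ge\theta+\delta$. Expose the attacks between $A$ and its complement. Let $W$ be the complement of $N[A]$, and let $T$ be the set of attackers of $A$ outside $A^+$. We have
$$\mathbb E|W|\le nd^{-2\alpha}\le d^{-2\delta}(\ln n)/p,$$
so $|W|\le d^{-\delta}(\ln n)/p$ whp. The variable $|T|$ is binomial with mean $(1-o(1))nd^{-\alpha}\ge(1-o(1))n^\delta$, so $|T|\ge n^\delta/2$ whp.

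Each $b\in T$ independently has no attacker in $W$ with probability $q^{|W|}=n^{-o(1)}$. So whp some $b\in T$ has none. Every conflict-free superset of $A$ lies in $A\cup W$, and therefore none answers $\{b\}$. Hence $A$ is not statically tenable, and so is not tenable.

The remaining case is $\min(\theta,\frac14)+\delta\le\alpha<\theta+\delta$. Here $\theta>\frac14$, so $d>(\ln n)^2$ and $\alpha\ge\frac14+\delta$. Proposition 7.12 applies. ∎

### 7.2 Omitted proofs in Section 5

**Proof of Corollary 5.1.** In a finite AF, every statically tenable set lies in a weakly complete extension (ASS, Theorem 5.5). Weakly complete extensions are conflict-free and contain $\mathcal G$ (Dondio and Longo 2021), so they avoid $\mathcal G^+$. By Theorem 4.1, all four semantics therefore credulously accept exactly the complement of $\mathcal G^+$ whp.

A set $E$ is cogent if $B\succeq E$ implies $E\succeq B$ for every $B$. Taking $B=\emptyset$ shows that a cogent set is conflict-free. If $b$ were an unanswered attacker of it, then $\{b\}\succeq E$, since there are no self-attacks, while $E\not\succeq\{b\}$. Thus cogent sets are admissible. Theorem 4.2 and Markov's inequality complete the proof. ∎
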